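\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem*{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{\bf Optimal two-sample testing for random dot product graphs with unequal degree corrections}
\author{Claude}
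\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We test whether two independent random dot product graphs on the same vertices differ only by a rescaling of each latent position. The dimension is fixed and known, and the latent directions are well conditioned, with inner products bounded away from zero. Expected degrees are bounded below by a constant, and average degrees by a large constant. No bound is placed on ratios of degrees, within a graph or between the two. Let $\delta_i$ be the smaller of the two expected degrees of vertex $i$. For every such degree profile, we show that the smallest detectable Procrustes distance between the latent directions has order $(\sum_i\delta_i^{-2})^{1/4}$. One polynomial-time test attains this order without knowing the profile. If the latent positions tend to zero uniformly and no vertex dominates the sum, the studentized statistic is asymptotically standard normal under the null, even at bounded degree. If also $\min_i\delta_i\to\infty$, at any speed, we find the exact local minimax power, and the test comes arbitrarily close to it.
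\end{abstract}

\noindent{\it Keywords:} random dot product graph, degree heterogeneity, two-sample hypothesis testing, minimax power

\section{Introduction}

Two networks on the same vertices seldom have the same degrees. A person may be active on one platform and nearly silent on another, and a neuron with many chemical synapses may have few gap junctions. Usually one wants to know whether anything differs besides these levels of activity. Tang, Athreya, Sussman, Lyzinski and Priebe \cite{tang} posed this question for random dot product graphs with latent positions $\bX$ and $\bY$. Their \emph{diagonal transformation} hypothesis says that $\bX=\mathbf D\bY$, up to rotation, for a positive diagonal matrix $\mathbf D$.

Their test projects two spectral embeddings onto the unit sphere and compares them. Their theorem assumes a maximum expected degree above $\sqrt n$. It gives consistency when the Procrustes distance between the latent directions is much larger than the reciprocal of the shortest latent position. They give no lower bound and leave the null distribution open. It has thus been unclear what can be detected in the networks that most need degree correction: sparse ones, with very uneven degrees.

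We answer this question for independent graphs of known dimension $d\ge2$. We assume that the latent directions are well conditioned, with inner products bounded away from zero, that every expected degree is bounded below, and that both average degrees exceed a large constant. The degrees may follow power laws, and the hubs of one graph may have bounded degree in the other. Let $\Delta$ be the Procrustes distance between the directions, and let $a_i$ and $b_i$ be the orders of the expected degrees of vertex $i$ in the two graphs. The detection boundary is
\begin{equation}\label{eq:rate}
\Delta\;\asymp\;\Bigl(\sum_{i=1}^n\frac{1}{\min(a_i,b_i)^2}\Bigr)^{1/4}.
\end{equation}
For every profile in our class, this is smaller than the separation required in \cite{tang} by a factor of order at least $n^{1/4}$.

The main obstacle is that $\mathbf D$ has $n$ unknown entries. At bounded degree, neither these entries nor the individual directions can be estimated consistently. Yet, to reach \eqref{eq:rate}, the average bias per vertex of a test statistic must be of order $n^{-1/2}$ or less. We therefore estimate the squared area spanned by the two latent positions of each vertex. This area vanishes under the null whatever $\mathbf D$ is. It is also a polynomial in the positions, so it has an almost unbiased estimate of degree four in the edges. The estimate needs only a few global calibrations, whose accuracy depends on the total number of edges.

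Under the assumptions above, our contributions are as follows.
\begin{enumerate}[(1)]
\item We prove \eqref{eq:rate}, with a polynomial-time test that adapts to the degrees and a lower bound at every null pair (Theorem~\ref{thm:rate}).
\item If the latent positions tend to zero uniformly and no term dominates the sum in \eqref{eq:rate}, the studentized statistic has a standard normal null limit. Degrees may stay bounded (Theorem~\ref{thm:null}).
\item If in addition the smallest degree diverges, we determine the exact local minimax power (Theorem~\ref{thm:sharp}).
\item We show by example that the bound on the dimension cannot be dropped from the null (Proposition~\ref{prop:dim}).
\end{enumerate}

\subsection{Related Work}

Most later work concerns equality of the two probability matrices. Ghoshdastidar et al.\ \cite{ghosh} obtain minimax rates for general independent-edge graphs. Jin et al.\ \cite{jin} allow severe degree heterogeneity and obtain a normal null limit and an optimal phase transition. In both papers a change of degrees belongs to the alternative. Li and Li \cite{lili} and Gangrade et al.\ \cite{gangrade} test equality of community labels in blockmodels without degree correction. The latter detect $n^{1/2+\gamma}$ changed labels, for any $\gamma>0$, in two balanced communities at bounded degree.

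The closest recent work is by Brahma, Agterberg and Chen \cite{brahma}. They test equality of the column spaces of two low-rank probability matrices whose entries all have the same order. They prove a normal limit for degrees above $\log n$, and give a data-driven test with the minimax rate for degrees above $\sqrt n$. Rescaling the vertices separately changes the column space, so their null does not contain ours. For estimation in one graph, Ke and Wang \cite{kewang} obtain rates that depend on the whole degree profile.

Several of our tools are known. The form of \eqref{eq:rate}, and the Gaussian shape of the power, are those of signal detection in a Gaussian sequence with known unequal variances \cite{ingster,laurent}. Removing bias by deleting diagonal terms is familiar from \cite{chenqin}. Cut-norm arguments go back to \cite{frieze} and were used for sparse community detection in \cite{guedon}. Our embedding of new vertices resembles the out-of-sample extension in \cite{levin}, and our weights are adapted from the efficient one-step estimator in \cite{xiexu}.

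\section{Setting}

\subsection{Random Dot Product Graphs}

\begin{definition}
Let $\bX\in\mathbb R^{n\times d}$ have rows $X_1,\dots,X_n$, with $P_{ij}=\ip{X_i}{X_j}\in[0,1]$. We write $\bA\sim\mathrm{RDPG}(\bX)$ if $\bA$ is symmetric with zero diagonal and the entries $A_{ij}$, $i<j$, are independent $\mathrm{Bernoulli}(P_{ij})$ variables.
\end{definition}

We observe independent graphs $\bA\sim\mathrm{RDPG}(\bX)$ and $\bB\sim\mathrm{RDPG}(\bY)$, and write $Q_{ij}=\ip{Y_i}{Y_j}$. Put
\[
\theta_i=\|X_i\|,\qquad x_i=X_i/\theta_i,\qquad \Theta=\sum_i\theta_i,\qquad a_i=\theta_i\Theta,\qquad \bar a=\frac1n\sum_ia_i=\frac{\Theta^2}{n}.
\]
The corresponding quantities for $\bY$ are $\theta_i'$, $y_i$, $\Theta'$, $b_i$ and $\bar b$. A prime always refers to the second graph. The dimension $d\ge2$ and a constant $\kappa\ge2$ are fixed and known.

\begin{assumption}\label{as:class}
Both $\bX$ and $\bY$ belong to the class $\cX(\kappa)$ of matrices such that, for all $i,j$,
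\[
\ip{x_i}{x_j}\ge\frac1\kappa,\qquad \theta_i^2\le1-\frac1\kappa,\qquad a_i\ge\frac1\kappa,
\]
\[
\frac1\Theta\sum_i\theta_ix_ix_i^\top\succeq\frac1\kappa I,\qquad \frac1n\sum_ix_ix_i^\top\succeq\frac1\kappa I.
\]
\end{assumption}

The expected degree of $i$ in $\bA$ then has order $a_i$. The assumption does not bound $\theta_i/\theta_j$ or $\theta_i/\theta_i'$ by a constant. Define
\[
\delta_i=\min(a_i,b_i),\qquad \delta_{\min}=\min_i\delta_i,\qquad \sigma=\Bigl(\sum_i\delta_i^{-2}\Bigr)^{1/2},\qquad \theta_*=\max_i\max(\theta_i,\theta_i').
\]
Our limit theorems concern sequences of pairs $(\bX,\bY)$ and need one more condition.

\begin{assumption}\label{as:limit}
As $n\to\infty$, $\theta_*\to0$ and $\sigma\delta_{\min}\to\infty$.
\end{assumption}

The second part says that no vertex contributes a fixed share of $\sigma^2$. It holds, for example, when all degrees are bounded.

\subsection{Hypothesis Testing}

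Write $\|u\wedge v\|^2=\|u\|^2\|v\|^2-\ip uv^2$, and let $\mathcal O(d)$ be the orthogonal group. Set
\[
t_i(W)=\|x_i\wedge Wy_i\|^2,\qquad \Delta^2=\Delta^2(\bX,\bY)=\min_{W\in\mathcal O(d)}\sum_it_i(W),
\]
and let $W_*$ be a minimizer. For orthogonal $W$, the term $t_i(W)$ is the squared sine of the angle between $x_i$ and $Wy_i$. By Lemma~\ref{lem:geom}, $\Delta^2$ is within constant factors of $\min_W\sum_i\|x_i-Wy_i\|^2$, the squared distance used in \cite{tang}. In particular, the diagonal transformation hypothesis is
\[
H_0\colon\Delta=0\qquad\text{against}\qquad H_a\colon\Delta>0.
\]

\subsection{The embedding and the test statistic}\label{sec:stat}

\begin{definition}
Let $V$ be a set of vertices with features $f_k\in\mathbb R^d$, $k\in V$. The \emph{embedding through $(V,f)$} maps a vertex $j\notin V$ to
\[
\Gamma^{-1/2}\sum_{k\in V}A_{jk}f_k,\qquad\text{where }\Gamma=\sum_{k,l\in V}A_{kl}f_kf_l^\top.
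\]
\end{definition}

Fix $\tau\in(0,1/4)$. Assign each vertex independently to $V_1$, $V_2$ or $V_3$, with probabilities $\tau$, $\tau$ and $1-2\tau$. Apply the following steps to $\bA$ and, with the same partition, to $\bB$.

\medskip\noindent\emph{Step 1: coarse features.} Let $A_1$ be the adjacency matrix on $V_1$. Build a matrix $G\in\{\pm1\}^{V_1\times d}$ one column at a time. Given the current columns $G$, form
\[
R=A_1-A_1G(G^\top A_1G)^{-1}G^\top A_1,
\]
with $R=A_1$ at the start. Use Proposition~\ref{prop:AN} to find sign vectors $u,v$ that maximize $u^\top Rv$ up to a constant factor. Append whichever $w\in\{u,v\}$ has the larger value of $w^\top Rw$.

\medskip\noindent\emph{Step 2: two pilot embeddings.} Let $\bar X_j$ be the embedding through $V_1$, with the rows of $G$ as features. Let $\bar x_j=\bar X_j/\|\bar X_j\|$, or a fixed unit vector if $\bar X_j=0$. Put
\[
\hat\Theta=\frac1\tau\Bigl(\sum_{k,l\in V_1}A_{kl}\Bigr)^{1/2},\qquad \hat\theta_i=\max\bigl(\|\bar X_i\|,\hat\Theta^{-1}\bigr),\qquad \hat a_i=\hat\theta_i\hat\Theta.
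\]
For $j\in V_3$, let $\tilde X_j$ be the embedding through $(V_2,\bar x)$, and put $\tilde P_{ij}=\ip{\tilde X_i}{\tilde X_j}$.

\medskip\noindent\emph{Step 3: calibrated weights.} For $i\in V_3$, with $j$ ranging over $V_3\setminus\{i\}$, let
\[
h_{ij}=\frac{\bar x_j}{\max(\ip{\bar x_i}{\bar x_j},1/\kappa)},\qquad \hat M_i=\sum_jh_{ij}\tilde X_j^\top,\qquad g_{ij}=\hat\theta_i^{-1}\hat M_i^{-1}h_{ij}.
\]

\noindent\emph{Step 4: second moments.} With the same range of $j$, let
\[
S_i=\Bigl(\sum_jA_{ij}g_{ij}\Bigr)\Bigl(\sum_jA_{ij}g_{ij}\Bigr)^{\top}-\sum_jA_{ij}(1-\tilde P_{ij})g_{ij}g_{ij}^\top.
\]

The bilinear form
\[
\beta_W(S,S')=\tr(S)\tr(WS'W^\top)-\tr(SWS'W^\top)
\]
satisfies $\beta_W(uu^\top,vv^\top)=\|u\wedge Wv\|^2$. Our statistic is
\[
T=\min_{W\in\mathcal O(d)}T(W),\qquad T(W)=\sum_{i\in V_3}U_i(W),\qquad U_i(W)=\beta_W(S_i,S_i').
\]
Let $\hat W$ be a minimizer, and put $\hat\delta_i=\min(\hat a_i,\hat b_i)$. With $i$ ranging over $V_3$, define
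\[
\hat\sigma_0^2=\sum_i\hat\delta_i^{-2},\qquad \Lambda^2=\frac{\hat\sigma_0}{\min_i\hat\delta_i},\qquad \hat\sigma^2=\sum_i\min\bigl(U_i(\hat W)^2,\Lambda^2\bigr),\qquad Z=\frac T{\hat\sigma}.
\]
The truncation stops a few strongly changed vertices from inflating $\hat\sigma$. If any quantity is undefined, we do not reject.

For fixed $d$ the procedure runs in polynomial time. It is enough to minimize over an $n^{-2}$-net of $\mathcal O(d)$, since this changes $T$ by $O_P(1/n)=o_P(\sigma)$.

\section{Main results}

\subsection{The separation rate}

The first theorem covers dense and sparse graphs, including profiles in which a few vertices dominate $\sigma$.

\begin{theorem}\label{thm:rate}
Fix $\eta\in(0,1)$. There are positive constants $\tau,K,L,C,c,n_0$, depending only on $d,\kappa,\eta$, such that the following hold for all $n\ge n_0$ and $\bX,\bY\in\cX(\kappa)$.
\begin{enumerate}[(a)]
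\item Suppose $\min(\bar a,\bar b)\ge L$. The test that rejects when $T>K\hat\sigma_0$ rejects with probability at most $\eta$ if $\Delta=0$, and with probability at least $1-\eta$ if $\Delta^2\ge C\sigma$.
\item Suppose $\Delta(\bX,\bY)=0$. For every test $\phi$ there are $\bX^*,\bY^*\in\cX(2\kappa)$, with row norms within a factor of two of those of $\bX,\bY$, such that
\[
\Delta^2(\bX^*,\bY^*)\ge c\sigma\qquad\text{and}\qquad \E_{\bX^*,\bY^*}\phi\le\E_{\bX,\bY}\phi+\eta.
\]
\end{enumerate}
\end{theorem}

\begin{remark}
The test in (b) may know the null pair. Ignorance of the degrees and directions therefore costs only a constant factor. If all degrees have order $a$, the boundary is $\Delta\asymp n^{1/4}/\sqrt a$. If $k\ge1$ vertices have bounded $\delta_i$ and the rest have $\delta_i\ge\sqrt n$, it is $\Delta\asymp k^{1/4}$.

Let $\theta_{\min}$ be the smallest row norm in $\bX$ and $\bY$. Theorem~5.1 of \cite{tang} requires $\theta_{\min}\Delta\to\infty$. Since $\delta_i\ge n\theta_{\min}^2$, part (a) applies as soon as $\theta_{\min}\Delta\ge\sqrt C\,n^{-1/4}$.
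\end{remark}

\subsection{The null distribution}

Let $\Phi$ be the standard normal distribution function. Fix $\alpha\in(0,1/2)$ and put $z_\alpha=\Phi^{-1}(1-\alpha)$.

\begin{theorem}\label{thm:null}
Fix $\tau\in(0,1/4)$. There is a constant $L=L(d,\kappa,\tau)$ such that the following hold along every sequence that satisfies Assumptions~\ref{as:class} and~\ref{as:limit} and $\min(\bar a,\bar b)\ge L$.
\begin{enumerate}[(a)]
\item If $\Delta=0$ for all $n$, then $Z$ converges in distribution to $N(0,1)$.
\item If $\Delta^2/\sigma\to\infty$, then $\liminf\Pr(Z>z_\alpha)\ge1-4d^2\tau$.
\end{enumerate}
\end{theorem}

The term $4d^2\tau$ allows for a change confined to a few vertices that happen to fall in $V_1\cup V_2$.

\subsection{The exact power}

Define
\[
\Psi_i=\Bigl(\theta_i^2\sum_{j\ne i}\frac{X_jX_j^\top}{P_{ij}(1-P_{ij})}\Bigr)^{-1},\qquad \Pi_i=I-x_ix_i^\top,
\]
\[
\Sigma_i=\Pi_i\bigl(\Psi_i+W_*\Psi_i'W_*^\top\bigr)\Pi_i,\qquad \sigma_*^2=2\sum_i\|\Sigma_i\|_F^2.
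\]
Under the null, $\Sigma_i$ is the Cram\'er--Rao bound for the difference between the two directions of vertex $i$ when all other positions are known. For large $n$, the eigenvalues of $\Psi_i$ have order $1/a_i$. Hence those of $\Sigma_i$ on $x_i^\perp$ have order $1/\delta_i$, and $\sigma_*\asymp\sigma$.

\begin{theorem}\label{thm:sharp}
Consider a sequence that satisfies Assumptions~\ref{as:class} and~\ref{as:limit} and $\delta_{\min}\to\infty$. Fix $r>0$.
\begin{enumerate}[(a)]
\item If $\liminf\Delta^2/\sigma_*\ge r$, then for each fixed $\tau\in(0,1/4)$,
\[
\liminf\Pr(Z>z_\alpha)\ge\Phi(r-z_\alpha)-4d^2(1+r)\tau.
\]
\item Suppose $\Delta=0$ for all $n$, and let $\phi_n$ be any tests with $\limsup\E_{\bX,\bY}\phi_n\le\alpha$. There are $\bX^*,\bY^*\in\cX(2\kappa)$, whose rows differ from those of $\bX,\bY$ by uniformly vanishing relative errors, such that $\Delta^2(\bX^*,\bY^*)/\sigma_*(\bX^*,\bY^*)\to r$ and
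\[
\limsup\E_{\bX^*,\bY^*}\phi_n\le\Phi(r-z_\alpha).
\]
\end{enumerate}
\end{theorem}

Since $\tau$ can be arbitrarily small, $\Phi(r-z_\alpha)$ is the asymptotic local minimax power at separation $\Delta^2=r\sigma_*$.

\section{Larger null hypotheses}

One may also want to allow a linear transformation of the latent space. Consider two degree-corrected mixed membership models with the same memberships $\pi_i$ and positive definite block matrices $B_1,B_2$. Then $X_i$ is parallel to $B_1^{1/2}\pi_i$ and $Y_i$ is parallel to $B_2^{1/2}\pi_i$. So $t_i(W)=0$ for all $i$ at $W=B_1^{1/2}B_2^{-1/2}$.

\begin{corollary}\label{cor:linear}
Theorem~\ref{thm:rate}(a) remains true, under the same assumptions, if $\mathcal O(d)$ is replaced in the definitions of $T$ and $\Delta$ by the set of matrices with all singular values in $[1/\kappa,\kappa]$.
\end{corollary}

Equality of memberships can thus be tested when both the degree parameters and the block matrices differ. Enlarging the null in another way, by dropping the bound on its dimension, can destroy the rate.

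\begin{proposition}\label{prop:dim}
Let $d=2$, let $n\ge12$ be a multiple of $6$, and let $1\le k\le n/6$. There are $\bX,\bY\in\cX(6)$ with $\bar a,\bar b\asymp n$, $\sigma\asymp\sqrt n$ and $\Delta^2\asymp k$ that have the following property. Suppose a test has level $\alpha$ for all pairs of degree-corrected blockmodels with five blocks, common labels and a common block matrix. Then its power at $(\bX,\bY)$ is at most $\alpha+k/n$.
\end{proposition}

For $\sqrt n\ll k\ll n$, such a test is asymptotically powerless, whereas the test of Theorem~\ref{thm:rate} succeeds.

\section{Discussion}

Within our class, the difficulty of comparing two graphs up to degree correction depends on one feature of the degrees, the sum $\sum_i\delta_i^{-2}$. Testing is much easier than estimation. The Cram\'er--Rao bound for the total squared error in the directions has order $\sum_i\delta_i^{-1}$, which can exceed $\sigma$ by a factor of $\sqrt n$.

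Our assumptions are stronger than those of \cite{tang} in some respects. In particular, we need independent graphs and directions whose inner products are bounded away from zero. We have not determined the least admissible average degree $L$, the exact power at bounded degree, or the rate when some expected degrees tend to zero. We have not optimized the constants or studied the test numerically.

\appendix
\section{Additional lemmas and proofs}

Throughout, Assumption~\ref{as:class} holds and $n$ is large. The constants $c,C$ depend only on $d,\kappa,\tau$ and the order of any moment being taken. All $O_P$ and $o_P$ bounds are uniform over the pairs under consideration. We write $\|\cdot\|_{L^p}$ for moment norms.

\subsection*{Established bounds}

\begin{proposition}[Alon and Naor \cite{alon}]\label{prop:AN}
There are an absolute constant $c_0>0$ and a polynomial-time algorithm that, given a real matrix $R$, returns sign vectors $u,v$ for which $u^\top Rv$ is at least $c_0$ times its maximum over all sign vectors.
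\end{proposition}

Let $\xi_j$ be independent centered Bernoulli variables whose parameters sum to at most $a$, where $a\ge1/\kappa$. For vectors with $\|c_j\|\le1$ and fixed $p\ge2$, Rosenthal's inequality gives
\begin{equation}\label{eq:ros}
\Bigl\|\sum_j\xi_jc_j\Bigr\|_{L^p}\le C\sqrt a,\qquad \Bigl\|\sum_j\xi_j^2\Bigr\|_{L^p}\le Ca.
\end{equation}
Assumption~\ref{as:class} and the inequalities of Jensen and H\"older give
\begin{equation}\label{eq:elem}
\begin{gathered}
\Theta^2\ge n/\kappa,\qquad \max\bigl(n^{3/2}/\Theta^2,\ 1/\delta_{\min}\bigr)\le\sigma\le\kappa\sqrt n,\\
\sum_j\theta_ja_j^{-1/2}\le\sqrt n,\qquad \sum_ia_i^{-1/2}\le n^{3/4}\sigma^{1/2}\le\Theta\sigma.
\end{gathered}
\end{equation}
The same bounds hold for the second graph.

\subsection*{Additional lemmas}

\begin{lemma}\label{lem:geom}
\begin{enumerate}[(i)]
\item For every vertex set $V$ and $W\in\mathcal O(d)$,
\[
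\sum_{i\in V}t_i(W)\le\min_\pm\sum_{i\in V}\|x_i\pm Wy_i\|^2\le32\kappa^2\sum_{i\in V}t_i(W).
\]
\item There are nonrandom $\ell_i\ge0$ with $\sum_i\ell_i\le d^2$ such that $t_i(W)\le\ell_i\sum_kt_k(W)$ for all $i$ and all $W\in\mathbb R^{d\times d}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The first inequality in (i) is elementary. If $t_i<1/(8\kappa^2)$, there is a sign $s_i$ with $\|x_i-s_iWy_i\|^2\le2t_i<1/(4\kappa^2)$. Two such vertices with opposite signs would satisfy $\ip{x_i}{x_j}+\ip{y_i}{y_j}\le1/\kappa$, which is impossible. So one sign serves for all of them. Every other vertex contributes at most $4\le32\kappa^2t_i$.

For (ii), each $t_i$ is a positive semidefinite quadratic form on $\mathbb R^{d^2}$. If $H_i$ is its matrix, take $\ell_i=\tr\bigl((\sum_kH_k)^+H_i\bigr)$.
\end{proof}

\begin{lemma}\label{lem:var}
Attach independent random elements to the unordered pairs of vertices. If $f_i$ is a square-integrable function of the elements on pairs containing $i$, then $\Var\sum_if_i\le2\sum_i\Var f_i$.
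\end{lemma}

\begin{proof}
In the Hoeffding decomposition, the component indexed by a given nonempty set of pairs is nonzero for at most two of the $f_i$.
\end{proof}

The next lemma concerns one graph. For $i\in V_3$, with $j$ ranging over $V_3\setminus\{i\}$, define
\[
\rho_i=\max\Bigl(\frac{\theta_i}{\hat\theta_i},\frac{\hat\theta_i}{\theta_i}\Bigr),\qquad u_i=\sum_jP_{ij}g_{ij},\qquad \mathsf C_i=\sum_jP_{ij}(1-P_{ij})g_{ij}g_{ij}^\top.
\]

\begin{lemma}\label{lem:pilot}
Suppose $\bar a\ge L(d,\kappa,\tau)$. There are an event $\Omega$ of probability $1-o(1)$ and an orthogonal matrix $O$, both determined by the partition and the edges not inside $V_3$, such that the following hold after each $g_{ij}$ is replaced by $O^\top g_{ij}$.
\begin{enumerate}[(i)]
\item On $\Omega$ we have $\hat\Theta\asymp\Theta$ and, for all distinct $i,j\in V_3$,
\[
\|g_{ij}\|\le\frac{C\rho_i}{a_i},\qquad \mathsf C_i\succeq\frac{c}{\rho_i^2a_i}I,\qquad \Bigl\|\frac{\hat\theta_i}{\theta_i}u_i-x_i\Bigr\|\le\frac{C\log n}{\Theta}.
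\]
\item Write $\E_\Omega f=\E[f1_\Omega\mid V_1,V_2,V_3]$. For each fixed $p$,
\[
\E_\Omega\rho_i^p\le C,\qquad \E_\Omega\bigl[\rho_i^2|\tilde P_{ij}-P_{ij}|\bigr]\le C\theta_i\theta_j\bigl(a_i^{-1/2}+a_j^{-1/2}\bigr).
\]
\item If $\min_ia_i\to\infty$ and $\max_i\theta_i\to0$, then $\rho_i\to1$ and $a_i\|\mathsf C_i-(1-2\tau)^{-1}\Psi_i\|\to0$. Both limits hold in probability given $i\in V_3$, uniformly in $i$.
\end{enumerate}
\end{lemma}

\begin{proof}
We take $\Omega$ to be the intersection of the events of probability $1-o(1)$ found below.

\emph{The partition.} We have $\theta_j/\Theta\le Cn^{-1/2}$. By Chebyshev's inequality, with probability $1-o(1)$ each block $V_k$ satisfies $\Theta_k:=\sum_{V_k}\theta_j\asymp\Theta$ and $\sum_{V_k}\theta_jx_jx_j^\top\succeq\Theta_kI/(2\kappa)$.

\emph{Edges inside $V_1$.} For a sign vector $u$, put $b(u)=\Theta_1^{-1}\sum_{V_1}u_jX_j$, so that $\|b(u)\|\le1$. Bernstein's inequality and a union bound over at most $4^n$ pairs show that $|u^\top(A_1-\E A_1)v|\le C(\Theta\sqrt n+n)$ for all sign vectors, with probability $1-o(1)$. The missing diagonal contributes at most $\Theta$. Hence
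\begin{equation}\label{eq:cut}
\bigl|\Theta_1^{-2}u^\top A_1v-\ip{b(u)}{b(v)}\bigr|\le C\bar a^{-1/2}.
\end{equation}
Taking all signs positive gives $\hat\Theta\asymp\Theta$.

Suppose that fewer than $d$ columns have been chosen, and that their images under $b$ have least singular value at least $c$. Let $\Pi$ project onto the orthogonal complement of these images. By \eqref{eq:cut},
\[
\Theta_1^{-2}u^\top Rv=\ip{\Pi b(u)}{\Pi b(v)}+O(\bar a^{-1/2}).
\]
For a unit vector $e$ in the range of $\Pi$, the signs $u_j=\operatorname{sign}\ip{x_j}e$ give
\[
\ip{b(u)}e\ge\Theta_1^{-1}\sum_{V_1}\theta_j\ip{x_j}e^2\ge\frac1{2\kappa}.
\]
For large $L$, Proposition~\ref{prop:AN} therefore returns a pair with $\ip{\Pi b(u)}{\Pi b(v)}\ge c$. The appended vector $w$ then has $\|\Pi b(w)\|\ge c$.

By induction, $J_1=\sum_{V_1}G_kX_k^\top$ has all singular values of order $\Theta$, where $G_k$ is row $k$ of $G$. The matrix $\Gamma_1$ of the first embedding equals $J_1J_1^\top+O(\Theta^2\bar a^{-1/2})$. Thus $\Gamma_1^{-1/2}J_1$ is within $C\bar a^{-1/2}$ of an orthogonal matrix $O_1$.

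\emph{Edges leaving $V_1$.} Condition on the preceding stage. The vectors $\bar X_j$ are independent. Each is a sum of edge variables with coefficients of norm at most $C/\Theta$, and has mean $\Gamma_1^{-1/2}J_1X_j$. By \eqref{eq:ros}, its deviation from the mean has $L^p$ norm at most $C\theta_ja_j^{-1/2}$. Consequently
\begin{equation}\label{eq:xbar}
\|\bar x_j-O_1x_j\|_{L^p}\le2\|\bar X_j/\theta_j-O_1x_j\|_{L^p}\le C\bigl(a_j^{-1/2}+\bar a^{-1/2}\bigr).
\end{equation}
This bounds the moments of $\hat\theta_i/\theta_i$. The ratio $\theta_i/\hat\theta_i$ is always at most $Ca_i$, and exceeds $4$ with probability at most $Ca_i^{-p}$. This proves the first bound in (ii).

By \eqref{eq:elem} and \eqref{eq:xbar}, the sum $\sum_{j\notin V_1}\theta_j\|\bar x_j-O_1x_j\|$ has mean at most $C\Theta\bar a^{-1/2}$. Its variance is at most $4\Theta$. So, with probability $1-o(1)$,
\begin{equation}\label{eq:avg}
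\sum_{j\notin V_1}\theta_j\|\bar x_j-O_1x_j\|\le\bigl(C\bar a^{-1/2}+\Theta^{-1/4}\bigr)\Theta.
\end{equation}
Put $J_2=\sum_{V_2}\bar x_kX_k^\top$ and $M_i=\sum_jh_{ij}X_j^\top$. The denominators in $h_{ij}$ lie in $[1/\kappa,1]$. For large $L$, it follows from \eqref{eq:avg} that $J_2$ and every $M_i$ have all singular values of order $\Theta$. It also follows that
\begin{equation}\label{eq:hh}
\sum_jP_{ij}(1-P_{ij})h_{ij}h_{ij}^\top\succeq ca_iI.
\end{equation}

\emph{Edges inside $V_2$.} These are independent of $\bar x$. The matrix $\Gamma_2$ of the second embedding has conditional mean $J_2J_2^\top+O(\Theta)$, and its entries have variance $O(\Theta^2)$. With probability $1-o(1)$, the matrix $\Gamma_2^{-1/2}J_2$ is therefore within $C\log n/\Theta$ of an orthogonal matrix $O$.

\emph{Edges between $V_2$ and $V_3$.} Condition on all preceding stages, which determine $\rho_i$ and $h_{ij}$. Since $a_j\le\Theta$, we have $\log n/\Theta\le Ca_j^{-1/2}$. Hence \eqref{eq:ros} gives $\|\tilde X_j-OX_j\|_{L^2}\le C\theta_ja_j^{-1/2}$, and the second bound in (ii) follows.

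Each entry of $\hat M_i$ is a sum of independent terms bounded by $C/\Theta$, with total variance at most $C$. Bernstein's inequality and a union bound give $\max_i\|\hat M_i-M_iO^\top\|\le C\log n$ with probability $1-o(1)$. Thus
\[
\|\hat M_i^{-1}\|\le C/\Theta,\qquad O^\top\hat M_i^{-1}M_i=I+O(\log n/\Theta).
\]
After the rotation, $\hat\theta_iu_i=O^\top\hat M_i^{-1}M_iX_i$. Together with \eqref{eq:hh}, this proves (i).

For (iii), \eqref{eq:xbar} gives $\rho_i\to1$ and $\bar x_i-O_1x_i\to0$. Let $H_i=\sum_{j=1}^n\theta_jx_jx_j^\top/\ip{x_i}{x_j}$. By \eqref{eq:avg}, and Chebyshev's inequality for the partition,
\begin{gather*}
M_i=(1-2\tau)O_1H_i+o_P(\Theta),\\
\sum_jP_{ij}(1-P_{ij})h_{ij}h_{ij}^\top=(1-2\tau)\theta_iO_1H_iO_1^\top+o_P(a_i).
\end{gather*}
Hence $(1-2\tau)\mathsf C_i=(\theta_iH_i)^{-1}+o_P(1/a_i)=\Psi_i+o_P(1/a_i)$.
\end{proof}

The rotations $O$ and $O'$ only reparametrize $W$, so they change neither $T$ nor $\hat\sigma$. We apply them from now on, and work on $\Omega\cap\Omega'$. Let $\cF$ be generated by the partition and all edges not inside $V_3$. For $i\in V_3$, put
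\[
\varrho_i=\max(\rho_i,\rho_i'),\qquad \omega_i=\Bigl(\frac{\theta_i\theta_i'}{\hat\theta_i\hat\theta_i'}\Bigr)^2,\qquad m_i(W)=\|u_i\wedge Wu_i'\|^2.
\]
Set $\omega_i=0$ outside $V_3$, and let $m=\sum_{V_3}m_i$. Lemma~\ref{lem:pilot} and \eqref{eq:elem} give
\begin{equation}\label{eq:m}
\sup_W\Bigl|m(W)^{1/2}-\Bigl(\sum_i\omega_it_i(W)\Bigr)^{1/2}\Bigr|=O_P\Bigl(\frac{\sqrt n\log n}{\min(\Theta,\Theta')}\Bigr)=o_P(\sigma^{1/2}).
\end{equation}
We also use
\begin{equation}\label{eq:lambda}
\lambda:=\Bigl(\sum_{V_3}\varrho_i^{16}\delta_i^{-4}\Bigr)^{1/4}=O_P\bigl((\sigma/\delta_{\min})^{1/2}\bigr).
\end{equation}
Thus $\lambda=O_P(\sigma)$ always, and $\lambda=o_P(\sigma)$ under Assumption~\ref{as:limit}.

\begin{lemma}\label{lem:expand}
We can write $U_i=m_i+L_i+N_i+r_i$ as functions of $W$. Given $\cF$, the term $L_i$ is linear in the centered edge variables at $i$, and $N_i$ is multilinear in them with terms of degrees two to four. With $L=\sum L_i$ and $N=\sum N_i$, the following hold uniformly in $W,\tilde W$.
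\begin{enumerate}[(i)]
\item $\sum_i|r_i(W)|=O_P(\theta_*\sigma)$.
\item Both $L(W)^2$ and $\sum_iL_i(W)^2$ are at most $O_P(\lambda)\,m(W)$.
\item Both $N(W)^2$ and $\sum_iN_i(W)^2$ are $O_P(\sigma^2)$. The same expressions with $N_i(W)-N_i(\tilde W)$ in place of $N_i(W)$ are at most $O_P(\sigma^2)\|W-\tilde W\|^2$.
\end{enumerate}
In particular, uniformly in $W$,
\begin{equation}\label{eq:sandwich}
\tfrac12m(W)-O_P(\sigma)\le T(W)\le2m(W)+O_P(\sigma).
\end{equation}
\end{lemma}

\begin{proof}
Let $\xi_{ij}=A_{ij}-P_{ij}$ and $e_i=\sum_j\xi_{ij}g_{ij}$. Since $A_{ij}^2=A_{ij}$,
\[
S_i=u_iu_i^\top+E_i+F_i+R_i,
\]
where
\begin{gather*}
E_i=e_iu_i^\top+u_ie_i^\top,\qquad F_i=\sum_{j\ne k}\xi_{ij}\xi_{ik}g_{ij}g_{ik}^\top,\\
R_i=\sum_j\bigl[A_{ij}(\tilde P_{ij}-P_{ij})-\xi_{ij}P_{ij}\bigr]g_{ij}g_{ij}^\top.
\end{gather*}
Given $\cF$, \eqref{eq:ros} and Lemma~\ref{lem:pilot} yield
\begin{equation}\label{eq:mom}
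\|u_i\|\le C\rho_i,\qquad \|e_i\|_{L^p}\le C\rho_ia_i^{-1/2},\qquad \|F_i\|_{L^p}\le C\rho_i^2a_i^{-1}.
\end{equation}

Expand $\beta_W(S_i,S_i')$, and let $r_i$ collect the terms that contain $R_i$ or $R_i'$. By Lemma~\ref{lem:pilot}(ii) and \eqref{eq:elem},
\begin{align*}
\E_\Omega\|R_i\|&\le\frac C{a_i^2}\Bigl[\sum_j\theta_i^2\theta_j^2\bigl(a_i^{-1/2}+a_j^{-1/2}\bigr)+\Bigl(\sum_jP_{ij}^3\Bigr)^{1/2}\Bigr]\\
&\le C\theta_*\Bigl(\frac1{\Theta\sqrt{a_i}}+\frac{\sqrt n}{\Theta^2}\Bigr).
\end{align*}
By \eqref{eq:elem}, these bounds sum to at most $C\theta_*\sigma$. Each of the four parts of $S_i'$ has bounded expected norm on $\Omega'$, and the two graphs are independent given the partition. The same holds with the graphs exchanged. This proves (i).

The linear part is
\[
L_i(W)=2\ip{u_i\wedge Wu_i'}{e_i\wedge Wu_i'+u_i\wedge We_i'}.
\]
So $L_i(W)^2\le m_i(W)q_i$, where $q_i=C(\|e_i\|\|u_i'\|+\|u_i\|\|e_i'\|)^2$ has conditional $L^4$ norm at most $C\varrho_i^4/\delta_i$. It follows that $\max_iq_i=O_P(\lambda)$, which bounds $\sum L_i^2$.

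Lemma~\ref{lem:var} gives $\Var(L(W)\mid\cF)\le C\lambda m(W)$. Now $L(W)$ is a linear functional of one centered random tensor of dimension $d^4$, which does not depend on $W$. Whiten this tensor on the range of its conditional covariance, and let $\chi$ be the norm of the result. Then $\E(\chi^2\mid\cF)\le d^4$, and $L(W)^2\le\chi^2\Var(L(W)\mid\cF)$ for all $W$. This proves (ii).

Finally, $N_i(W)$ is $\beta_W$ applied to the centered tensor
\[
\mathcal N_i=F_i\otimes(u_i'u_i'^\top+E_i'+F_i')+(u_iu_i^\top+E_i)\otimes F_i'+E_i\otimes E_i'.
\]
By \eqref{eq:mom}, given $\cF$,
\begin{equation}\label{eq:Nmom}
\|\mathcal N_i\|_{L^p}\le C\varrho_i^4/\delta_i.
\end{equation}
Thus $\sum\|\mathcal N_i\|^2=O_P(\sigma^2)$, and Lemma~\ref{lem:var} gives $\|\sum\mathcal N_i\|=O_P(\sigma)$. Since $\beta_W$ is bounded and Lipschitz in $W$, (iii) follows.
\end{proof}

The $N_i$ are dependent, because each edge enters the statistics of both its endpoints. The next lemma removes this dependence one edge at a time, in the manner of Lindeberg.

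\begin{lemma}\label{lem:clt}
Suppose Assumption~\ref{as:limit} holds. Write $N_i=N_i(W_*)$, $N=\sum N_i$ and $v=\sum_i\Var(N_i\mid\cF)$. Then $v/\sigma^2$ and $\sigma^2/v$ are $O_P(1)$, and $\sum_iN_i^2=v+o_P(\sigma^2)$. The conditional law of $N/\sqrt v$ given $\cF$ converges in probability to $N(0,1)$.
\end{lemma}

\begin{proof}
All moments in this proof are conditional on $\cF$. The upper bound on $v$ follows from \eqref{eq:Nmom}. Let $\Pi$ project onto $(W_*u_i')^\perp$. The part of $N_i$ that has degree two in $\bA$ and degree zero in $\bB$ is $\|u_i'\|^2\tr(\Pi F_i)$. It is orthogonal to the other parts, and its variance is
\begin{equation}\label{eq:AA}
2\|u_i'\|^4\|\Pi\mathsf C_i\Pi\|_F^2-O\bigl(\varrho_i^8\theta_*^2a_i^{-3}\bigr).
\end{equation}
As $d\ge2$, this formula and its analogue for $\bB$ give
\[
\Var N_i\ge(c\varrho_i^{-8}-C\varrho_i^8\theta_*^2)\,\delta_i^{-2}.
\]
Assumption~\ref{as:limit} implies $\sum_{V_3}\delta_i^{-2}=(1-2\tau+o_P(1))\sigma^2$. By Markov's inequality, the vertices with $\varrho_i>K$ contribute at most $\sigma^2/4$ to this sum, except with probability $C/K$. Hence $\sigma^2/v=O_P(1)$. Lemma~\ref{lem:var} gives $\Var\sum N_i^2\le C\lambda^4=o_P(\sigma^4)$, which proves the claim about $\sum N_i^2$.

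Now go through the variables $A_{ij}$ and $B_{ij}$, $i<j$, in turn. At each step replace the occurrence of the variable in $N_j$ by an independent copy. At the end the $N_i$ are independent and have their original laws, so Lyapunov's theorem applies to them. It remains to show that the replacements change $\E e^{\mathrm itN}$ by $o_P(1)$, where $t=t_0/\sqrt v$ and $t_0$ is fixed.

Consider the step for $A_{ij}$; the steps for $\bB$ are the same. Before it, the current sum is $N^0+A_{ij}D+A_{ij}\tilde D$. Here $D$ and $\tilde D$ are the coefficients of $A_{ij}$ in $N_i$ and $N_j$, and $N^0,D,\tilde D$ do not involve $A_{ij}$. The step changes the characteristic function by
\begin{equation}\label{eq:swap}
-P_{ij}(1-P_{ij})\,\E\bigl[e^{\mathrm itN^0}(e^{\mathrm itD}-1)(e^{\mathrm it\tilde D}-1)\bigr].
\end{equation}

Put $\gamma_i=\varrho_i^4a_i^{-1}\delta_i^{-1/2}$, so that $\gamma_i\le C\lambda$. Each term of $D$ contains $g_{ij}$ and at least one centered factor. Hence $\E D=0$ and, as in \eqref{eq:mom}, $\|D\|_{L^4}\le C\gamma_i$. The coefficient of $B_{ij}-Q_{ij}$ in $D$ has $L^4$ norm at most $C\varrho_i^4/(a_ib_i)\le C\gamma_i$. Deleting this term leaves a centered variable $D_0$ with $\|D-D_0\|_{L^4}\le C\theta_*^{1/2}\gamma_i$. Define $\tilde D_0$ in the same way. By Taylor expansion, the expectation in \eqref{eq:swap} is
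\[
-t^2\E\bigl[e^{\mathrm itN^0}D_0\tilde D_0\bigr]+O\bigl(t^2\gamma_i\gamma_j(|t|\lambda+\theta_*^{1/2})\bigr).
\]

Obtain $N^{(i)}$ from the current sum by setting to zero every centered variable attached to a pair containing $i$, copies included. Then $D_0$ is independent of $(N^{(i)},\tilde D_0)$. So the last expectation vanishes if $N^0$ is replaced by $N^{(i)}$.

For $k\ne i$, the terms of $N_k$ that involve the pair $\{i,k\}$ have variance at most
\[
C\varrho_k^8\Bigl(\frac{P_{ik}}{a_k^2\delta_k}+\frac{Q_{ik}}{b_k^2\delta_k}\Bigr)\le\frac{C\varrho_k^8}{\sqrt n\,\delta_k^2}.
\]
Also, $N^0$ differs from the current sum by at most $|D|+|\tilde D|$. Lemma~\ref{lem:var} therefore gives
\[
\|N^0-N^{(i)}\|_{L^2}^2\le C\lambda^2+Cn^{-1/2}\sum_k\varrho_k^8\delta_k^{-2}=o_P(\sigma^2),
\]
uniformly over the steps. By H\"older's inequality, \eqref{eq:swap} is $o_P(1)\,P_{ij}\gamma_i\gamma_j/\sigma^2$, again uniformly. The proof is complete because
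\[
\sum_{i,j}P_{ij}\gamma_i\gamma_j\le\sum_ia_i\gamma_i^2\le\sum_i\varrho_i^8\delta_i^{-2}=O_P(\sigma^2).\qedhere
\]
\end{proof}

Both lower bounds use one prior. Let $(\bX,\bY)$ be a null pair, rotated so that $y_i=x_i$. Let $s_i\in x_i^\perp$ be independent vectors whose coordinates in an orthonormal basis of $x_i^\perp$ are independent uniform signs. For fixed $r>0$, put $\varepsilon^2=2r/\sigma_*$ and
\[
X_i^s=\theta_i(x_i-\varepsilon\Psi_is_i),\qquad Y_i^s=\theta_i'(x_i+\varepsilon\Psi_i's_i).
\]
Each row changes by a relative amount at most $C\zeta$, where
\[
\zeta=\frac{\varepsilon}{\delta_{\min}},\qquad \zeta^2\le\frac{Cr}{\sigma\delta_{\min}^2}\le Cr.
\]
Thus $\bX^s,\bY^s\in\cX(2\kappa)$ when $\zeta$ is small. Let $\mathcal L$ be the likelihood ratio of the resulting mixture to the null pair.

\begin{lemma}\label{lem:prior}
If $\zeta$ is below a small constant, the following hold, with constants depending only on $d$ and $\kappa$.
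\begin{enumerate}[(i)]
\item $\Delta^2(\bX^s,\bY^s)=(1+O(\zeta)+o_P(1))J$, where $J=\varepsilon^2\sum_i\|\Sigma_is_i\|^2\asymp r\sigma$. Every minimizing rotation is within $o(1)$ of $\pm I$.
\item For every fixed $p>1$,
\[
\log\E_{\bX,\bY}\mathcal L^2\le pr^2\cosh\Bigl(\frac{Cpr}{\sigma\delta_{\min}}\Bigr)+\frac{Cr^2}{\min(\bar a,\bar b)}+o(1).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The new directions satisfy $y_i^s-x_i^s=\varepsilon\Sigma_is_i+O(\varepsilon^2/\delta_i^2)$, and $\|\Sigma_is_i\|\asymp1/\delta_i$. Taking $W=I$ gives the upper bound.

Let $W$ be a minimizer. By Lemma~\ref{lem:geom}(i) and Assumption~\ref{as:class}, we may choose its sign so that $\|W-I\|^2\le CJ/n=o(1)$. Then
\[
Wy_i^s-x_i^s=\varepsilon\Sigma_is_i+(W-I)x_i+w_i,\qquad \sum_i\|w_i\|^2\le C\zeta^2J.
\]
Project the array $(\varepsilon\Sigma_is_i)_i$ onto the linear space $\{(Mx_i)_i:M\in\mathbb R^{d\times d}\}$. The squared norm of the projection is at most
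\[
\frac\kappa n\Bigl\|\sum_i\varepsilon\Sigma_is_ix_i^\top\Bigr\|_F^2=O_P(J/n).
\]
Hence $\sum_i\|Wy_i^s-x_i^s\|^2\ge(1-C\zeta-o_P(1))J$. Each of these chords has length $l\le C\zeta+o(1)$, and the corresponding squared sine is $l^2(1-l^2/4)$. This proves (i).

(ii) Let $\tilde s$ be an independent copy of $s$. Independence of the edges and $1+x\le e^x$ give
\[
\E\mathcal L^2\le\E_{s,\tilde s}\exp(\mathcal K+\mathcal K'),\qquad \mathcal K=\sum_{i<j}\frac{(P_{ij}^s-P_{ij})(P_{ij}^{\tilde s}-P_{ij})}{P_{ij}(1-P_{ij})}.
\]
Put $z_i=-\varepsilon\Psi_is_i$. Then $\|z_i\|\le C\varepsilon/a_i$, and
\[
P_{ij}^s-P_{ij}=\theta_i\theta_j\bigl(\ip{z_i}{x_j}+\ip{x_i}{z_j}+\ip{z_i}{z_j}\bigr).
\]
Expanding $\mathcal K$ gives four kinds of terms, each with a weight at most $C\theta_i\theta_j$.

The terms $\ip{z_i}{x_j}\ip{\tilde z_i}{x_j}$ sum to $\varepsilon^2\sum_is_i^\top\Psi_i\tilde s_i$. Together with their counterparts in $\mathcal K'$, they give $\mathcal K_0=\varepsilon^2\sum_is_i^\top\Sigma_i\tilde s_i$. Its summands are independent, symmetric and bounded by $Cr/(\sigma\delta_{\min})$, and their variances sum to $2r^2$. Since $\cosh x-1\le\frac12x^2\cosh x$,
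\[
\log\E e^{p\mathcal K_0}\le p^2r^2\cosh\bigl(Cpr/(\sigma\delta_{\min})\bigr).
\]

The terms $\ip{z_i}{x_j}\ip{x_i}{\tilde z_j}$ make up a bilinear form $s^\top H\tilde s$ with entries at most $C\varepsilon^2/\Theta^2$. By \eqref{eq:elem}, $\|H\|_F^2\le Cr^2/n$. For fixed $q$, comparison with Gaussian variables gives
\[
\E e^{qs^\top H\tilde s}\le\det(I-q^2H^\top H)^{-1/2}=1+o(1).
\]

Given $\tilde s$, the terms $\ip{z_i}{x_j}\ip{\tilde z_i}{\tilde z_j}$ are linear in $s$. The coefficient of $s_i$ has norm at most $C\varepsilon^3n/(a_i\Theta^2)$. By \eqref{eq:elem}, the squares of these norms sum to at most $Cr^3/\sqrt n$. So every fixed exponential moment of their sum is $1+o(1)$. The same holds with $s$ and $\tilde s$ exchanged.

The terms $\ip{z_i}{z_j}\ip{\tilde z_i}{\tilde z_j}$ contribute at most
\[
C\Bigl(\frac{\varepsilon^2}{\Theta}\sum_ia_i^{-1}\Bigr)^2\le\frac{C\varepsilon^4n\sigma^2}{\Theta^2}\le\frac{Cr^2}{\bar a}.
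\]
H\"older's inequality, with exponent $p$ on $e^{\mathcal K_0}$, completes the proof.
\end{proof}

\subsection*{Proofs of main results}

\noindent{\bf Proof of Theorem~\ref{thm:rate} and Corollary~\ref{cor:linear}.}
(a) Let $\mathcal B=V_1\cup V_2\cup\{i\in V_3:\varrho_i>K_0\}$. By Lemma~\ref{lem:pilot}(ii) and Markov's inequality,
\begin{equation}\label{eq:bad}
\Pr\Bigl(\sum_{\mathcal B}\ell_i>\tfrac12\Bigr)\le2d^2(2\tau+C/K_0)+o(1).
\end{equation}
Outside this event, Lemma~\ref{lem:geom}(ii) gives $\sum\omega_it_i(W)\ge\frac12K_0^{-4}\Delta^2$ for all $W$. Then \eqref{eq:m} yields
\begin{equation}\label{eq:signal}
\min_Wm(W)\ge\tfrac14K_0^{-4}\Delta^2-o_P(\sigma).
\end{equation}
Similarly, $\sum_{\mathcal B}\delta_i^{-2}\le\sigma^2/2$ except with probability $2(2\tau+C/K_0)+o(1)$, and then $\hat\sigma_0\ge c\sigma/K_0$. We also have $\hat\sigma_0=O_P(\sigma)$.

Choose $\tau$, and then $K_0$, so that the two exceptional probabilities sum to less than $\eta/2$. Take $L$ from Lemma~\ref{lem:pilot}. Under the null, $m(W_*)=o_P(\sigma)$, so \eqref{eq:sandwich} gives $T\le O_P(\sigma)$. A large $K$ therefore gives level $\eta$. With $K$ fixed, \eqref{eq:sandwich} and \eqref{eq:signal} give power $1-\eta$ once $\Delta^2/\sigma$ exceeds a constant.

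This argument and Lemma~\ref{lem:expand} use only two properties of the range of $W$: it is compact, and it is invariant under left and right multiplication by orthogonal matrices. The corollary follows.

(b) Apply Lemma~\ref{lem:prior} with $p=2$ and a small constant $r$. Since $\sigma\delta_{\min}\ge1$, we have $\E\mathcal L^2\le\exp(Cr^2+o(1))$. For small $r$, the mixture is thus within $\eta/2$ of the null law in total variation. With prior probability $1-o(1)$, we have $\Delta^2(\bX^s,\bY^s)\ge cr\sigma$. Some $s$ in this event has the required property. \qed

\medskip\noindent{\bf Proof of Theorem~\ref{thm:null}.}
We first show that, whenever $\Delta^2=O(\sigma)$,
\begin{equation}\label{eq:Z}
Z=\frac{N(W_*)}{\sqrt v}+\frac{\min_Wm(W)}{\sqrt v}+o_P(1).
\end{equation}

\emph{The numerator.} By \eqref{eq:m}, $m(W_*)=O_P(\sigma)$. By \eqref{eq:sandwich}, $m(\hat W)=O_P(\sigma)$ as well. Consider any random orthogonal $W$ with $m(W)=O_P(\sigma)$. Except with probability $C/K_0+o(1)$, the vertices outside $\mathcal B$ satisfy $\sum y_iy_i^\top\succeq nI/(6\kappa)$. On these vertices both $\sum t_i(W)$ and $\sum t_i(W_*)$ are $O_P(\sigma)$. Lemma~\ref{lem:geom}(i) then gives
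\[
\min_\pm\|W\pm W_*\|^2=O_P(\sigma/n)=o_P(1).
\]
Since $\beta_W=\beta_{-W}$, Lemma~\ref{lem:expand} shows that $T(W)=m(W)+N(W_*)+o_P(\sigma)$. Apply this to $\hat W$ and to a minimizer of $m$. The result is
\[
T=\min_Wm(W)+N(W_*)+o_P(\sigma).
\]

\emph{The denominator.} As in the proof of Lemma~\ref{lem:clt}, both $\hat\sigma_0/\sigma$ and its reciprocal are $O_P(1)$. Since $1/\min\hat\delta_i\le C\lambda$, we have $\Lambda=o_P(\sigma)$. Let $\delta_0=\min_{V_3}\delta_i$. The moment bound for $\varrho_i$ at a minimizing vertex gives $\Lambda^{-2}=O_P(\delta_0/\sigma)$.

For a vector $w$, write $|w|_\Lambda=(\sum_i\min(w_i^2,\Lambda^2))^{1/2}$. This functional satisfies the triangle inequality, and
\[
|w|_\Lambda^2\le\min\bigl(\Lambda\|w\|_1,\ \|w\|_2^2\bigr).
\]
By Lemma~\ref{lem:expand}, the vectors $(m_i(\hat W))$ and $(r_i(\hat W))$ have $\ell^1$ norm $O_P(\sigma)$. The vectors $(L_i(\hat W))$ and $(N_i(\hat W)-N_i(W_*))$ have $\ell^2$ norm $o_P(\sigma)$. Hence $\hat\sigma=|(N_i(W_*))|_\Lambda+o_P(\sigma)$. Truncation changes $\sum N_i(W_*)^2$ by at most
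\[
\Lambda^{-2}\sum_iN_i(W_*)^4=O_P(\sigma/\delta_0)=o_P(\sigma^2).
\]
Lemma~\ref{lem:clt} now gives $\hat\sigma^2/v\to1$ in probability, and \eqref{eq:Z} follows.

Under the null, $\min_Wm(W)=o_P(\sigma)$, so Lemma~\ref{lem:clt} proves (a).

For (b), the same bounds on $|\cdot|_\Lambda$ give $\hat\sigma=O_P\bigl(\sigma+(\sigma m(\hat W))^{1/2}\bigr)$ for any $\Delta$. Outside the event in \eqref{eq:bad}, $m(\hat W)/\sigma\to\infty$ by \eqref{eq:signal}, and so $Z\to\infty$ by \eqref{eq:sandwich}. Letting $K_0\to\infty$ in \eqref{eq:bad} finishes the proof. \qed

\medskip\noindent{\bf Proof of Theorem~\ref{thm:sharp}.}
(a) Pass to a subsequence along which $\Delta^2/\sigma_*\to r_1\in[r,\infty]$. Theorem~\ref{thm:null}(b) covers $r_1=\infty$, so assume that $r_1$ is finite. Rotate $\bY$ so that $W_*=I$.

We first compute $v$. The terms of $N_i$ of degrees three and four have variance $O(\varrho_i^8\delta_i^{-3})$. If $u_i=u_i'=x_i$, the terms of degree two are
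\[
\tr(\Pi_iF_i)+\tr(\Pi_iF_i')-2\ip{e_i}{\Pi_ie_i'}.
\]
Up to errors of the kind in \eqref{eq:AA}, their variance is $2\|\Pi_i(\mathsf C_i+\mathsf C_i')\Pi_i\|_F^2$. In general, Lemma~\ref{lem:pilot} gives $u_i=x_i+o_P(1)$ and $u_i'=y_i+o_P(1)$. Moreover $\min_\pm\|y_i\pm x_i\|^2\le2t_i(I)$, and the variance does not depend on the sign of $u_i'$. By Lemma~\ref{lem:pilot}(iii),
\[
\Var(N_i\mid\cF)=\frac{2\|\Sigma_i\|_F^2}{(1-2\tau)^2}+\frac{O(t_i(I)^{1/2})+o_P(1)}{\delta_i^2}.
\]
The moment bounds for $\varrho_i$ make the $o_P(1)$ terms uniformly small in $L^1$ on $\Omega\cap\Omega'$. Also,
\[
\sum_it_i(I)^{1/2}\delta_i^{-2}\le\Delta\sigma/\delta_{\min}=o(\sigma^2).
\]
Summing over $V_3$ and using Assumption~\ref{as:limit}, we obtain $v=(1+o_P(1))\,\sigma_*^2/(1-2\tau)$.

Let $\ell_0=\sum_{V_1\cup V_2}\ell_i$, so that $\E\ell_0\le2d^2\tau$. Lemma~\ref{lem:pilot} gives $\sum_{V_3}\ell_i|\omega_i-1|=o_P(1)$. By Lemma~\ref{lem:geom}(ii) and \eqref{eq:m},
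\[
(1-\ell_0)_+\Delta^2-o_P(\sigma)\le\min_Wm(W)\le\Delta^2+o_P(\sigma).
\]
The second term of \eqref{eq:Z} is $\cF$-measurable. Up to $o_P(1)$, it lies between $r_1(1-\ell_0-2\tau)_+$ and $r_1$. Given $\cF$, the first term is asymptotically standard normal. Since $r_1\ge r$ and $\Phi$ has Lipschitz constant below $1/2$, part (a) follows. When $r_1=r$, we also get
\begin{equation}\label{eq:shift}
\limsup_n\ \sup_z\bigl|\Pr(Z\le z)-\Phi(z-r)\bigr|\le2d^2r\tau.
\end{equation}

(b) Use the prior of Lemma~\ref{lem:prior}; now $\zeta\to0$. The variable $J$ has mean $r\sigma_*$ and variance $O(\delta_{\min}^{-2})=o(\sigma^2)$. By part (i) of the lemma, $\sigma_*(\bX^s,\bY^s)/\sigma_*\to1$. Also, $\Delta^2(\bX^s,\bY^s)/\sigma_*\to r$ uniformly on a set of prior probability $1-o(1)$.

Write $\E_0$ and $\E_1$ for expectation under the null pair and the mixture. Letting $p\downarrow1$ in part (ii) gives $\limsup\E_0\mathcal L^2\le e^{r^2}$. Compute $Z$ with $2\kappa$ in place of $\kappa$. It is asymptotically standard normal under the null, and it satisfies \eqref{eq:shift} under the mixture.

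Let $\mathsf Z$ be standard normal, and put $f(z)=e^{rz-r^2/2}$ and $f_K=\min(f,K)$. The function $f_K$ is bounded, continuous and increasing. Therefore
\begin{align*}
\limsup\E_0\bigl(\mathcal L-f_K(Z)\bigr)^2
&=\limsup\bigl[\E_0\mathcal L^2-2\E_1f_K(Z)+\E_0f_K(Z)^2\bigr]\\
&\le\E\bigl(f(\mathsf Z)-f_K(\mathsf Z)\bigr)^2+4Kd^2r\tau.
\end{align*}
The right side is arbitrarily small if we take $K$ large and then $\tau$ small. With $k=f(z_\alpha)$, every test satisfies
\[
\E_1\phi_n\le\E_0|\mathcal L-f_K(Z)|+k\E_0\phi_n+\E_0\bigl(f_K(Z)-k\bigr)_+.
\]
It follows that
\[
\limsup\E_1\phi_n\le k\alpha+\E\bigl(f(\mathsf Z)-k\bigr)_+=\Phi(r-z_\alpha).
\]
In the set of prior probability $1-o(1)$ found above, choose an $s$ at which the power is least. \qed

\medskip\noindent{\bf Proof of Proposition~\ref{prop:dim}.}
Divide the vertices into three equal groups $I_1,I_2,I_3$. Let $\theta_i=1/2$ on $I_1$ and $\theta_i=1/n$ elsewhere. Let $\theta_i'=1/2$ on $I_2$ and $\theta_i'=1/n$ elsewhere. Take unit vectors $w_1,w_2$ with $\ip{w_1}{w_2}=1/2$. In each group, set $x_i=w_1$ for half of the vertices and $x_i=w_2$ for the rest. Choose a set $I_0\subset I_3$ of $k$ vertices with $x_i=w_1$. Put $y_i=w_2$ on $I_0$ and $y_i=x_i$ elsewhere.

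Then $\bX,\bY\in\cX(6)$, $\bar a,\bar b\asymp n$ and $\delta_i\asymp1$ for all $i$. Clearly $\Delta^2\le k$. Conversely, by Lemma~\ref{lem:geom}(i) we may choose the sign of $W_*$ so that $\sum_i\|x_i-W_*y_i\|^2\le C\Delta^2$. The vertices of $I_1$ then give $\|W_*-I\|^2\le C\Delta^2/n$, and those of $I_0$ give $k\le C\Delta^2$.

Define $c_{ij}=\ip{y_i}{y_j}$ if $i$ or $j$ lies in $I_2$, and $c_{ij}=\ip{x_i}{x_j}$ otherwise. This kernel is constant on pairs of five blocks: $I_0$, the two direction classes in $I_2$, and the two direction classes among the remaining vertices. So $P_{ij}^0=\theta_i\theta_jc_{ij}$ and $Q_{ij}^0=\theta_i'\theta_j'c_{ij}$ belong to the enlarged null.

The matrices $P^0$ and $P$ differ only between $I_0$ and $I_2$. The matrices $Q^0$ and $Q$ differ only between $I_0$ and the complement of $I_2$. There are at most $kn$ such pairs in all, and the probabilities that differ are at most $n^{-2}$. The two laws of $(\bA,\bB)$ are therefore within $k/n$ in total variation. \qed

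\end{document}
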